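# On the Consistency of the Maximal Margin Classifier for Touching Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximal margin classifier with a universal kernel learns every noise free problem whose classes have positive distance. We ask what happens if the classes may touch in a set of probability zero. The answer depends on the kernel: in every dimension $d\ge2$, the Matérn kernel of order $\nu$ is consistent for all such problems if and only if $\nu\le1/2$. The positive part holds for all scale mixtures of Laplace kernels and needs no assumption on the marginal distribution or on the decay of the margin. It rests on an inequality for interpolation coefficients that does not depend on the position of the nodes. For $\nu>1/2$ the expected risk can stay bounded away from zero although the classes are separated by a hyperplane and touch in a single point. Finally, we show that for overlapping supports even the Laplace kernel can fail without noise, with an expected risk that tends to one along a subsequence.

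**Keywords:** support vector machines, hard margin, consistency, universal kernels, Matérn kernels

## 1. Introduction

Steinwart (2001, Thm. 25) proved that the maximal margin classifier (MMC) is consistent for every universal kernel, provided that the labels are deterministic and the classes have positive distance. The second assumption already fails for a half-plane under the uniform distribution on a square. Since there is no noise to overfit, one might expect that it is only a convenience. Indeed, the nearest neighbour rule, which also fits all samples, learns every noise free problem in $\mathbb R^d$ (cf. Devroye et al., 1996, Ch. 5). We show that the assumption can be relaxed for some standard kernels but not for others.

Let $X\subset\mathbb R^d$ be compact with nonempty interior, $Y:=\{-1,1\}$, and $P$ be a Borel probability measure on $X\times Y$ with marginal $P_X$. We call $P$ *noise free* if its Bayes risk is zero. Let $X_{\pm1}$ be the support of $P(\,\cdot\times\{\pm1\})$. We say that the classes *at most touch* if
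$$P_X(X_1\cap X_{-1})=0 .$$
Such a $P$ is noise free. Given a kernel $k$ with feature map $\Phi$ and an i.i.d. training set $T=((x_1,y_1),\dots,(x_n,y_n))$, the MMC solves
$$\text{minimize }\langle w,w\rangle\qquad\text{subject to }y_i(\langle w,\Phi(x_i)\rangle+b)\ge1,\quad i=1,\dots,n, \tag{1}$$
and predicts the sign of $f_T:=\langle w,\Phi(\cdot)\rangle+b$. We write $\mathcal R_P(f):=P(yf(x)\le0)$. None of our results depends on the treatment of ties. For noise free $P$, consistency is equivalent to $\mathbb E\,\mathcal R_P(f_T)\to0$.

Our main result is the following (cf. Cor. 11).

> *For $d\ge2$, the MMC with the Matérn kernel of order $\nu$ is consistent for all distributions whose classes at most touch if and only if $\nu\le1/2$.*

The borderline case is the Laplace kernel $e^{-|x-x'|}$. The positive part comes with a finite sample bound, valid whenever the square of the kernel metric is again a kernel metric (cf. Thm. 5). In the negative part the classes are linearly separable, and the errors occur at a fixed positive distance from the other class (cf. Thm. 7). We also show that "at most touch" cannot be replaced by "noise free" (cf. Thm. 12).

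Margin bounds do not decide the question. They control the risk by a quantity of order $\|w\|^2/n$; see Hanneke & Kontorovich (2026) for a sharp version without offset, and Liang & Recht (2023) for interpolating classifiers. For touching classes, however, $\|w\|$ can grow arbitrarily fast with every continuous kernel. The universal consistency of soft margin machines (Steinwart, 2002) relies on regularization. The inconsistency theorems of Rakhlin & Zhai (2019), Buchholz (2022) and Haas et al. (2023) concern regression, and they are driven by noise in the responses.

Section 2 collects notation and a leave-one-out lemma. In Section 3 we prove the inequality for interpolation coefficients, and in Section 4 we derive consistency from it. Section 5 treats the smoother Matérn kernels, and Section 6 treats overlapping supports.

## 2. Preliminaries

A continuous kernel is *universal* if the *induced* functions $\langle w,\Phi(\cdot)\rangle$ are dense in $C(X)$. Such a kernel is strictly positive definite. We write $d_k(x,x'):=\|\Phi(x)-\Phi(x')\|$, and $\mathcal N((X,d_k),\varepsilon)$ is the least number of $\varepsilon$-balls covering $X$. The letters $c,C$ denote positive constants that may change from line to line.

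The Matérn kernel of order $\nu>0$ is $k(x,x')=\kappa(|x-x'|)$, where
$$\kappa(r)=\frac{2^{1-\nu}}{\Gamma(\nu)}r^\nu K_\nu(r)=\frac1{\Gamma(\nu)}\int_0^\infty e^{-r^2/4\lambda}\lambda^{\nu-1}e^{-\lambda}\,d\lambda . \tag{2}$$
Other widths are covered by rescaling $X$. Its reproducing kernel Hilbert space on $\mathbb R^d$ is the Sobolev space $H^{\nu+d/2}$ (cf. Wendland, 2005, Ch. 10), so it is universal.

A *charge* is a finitely supported real function $a$. We put
$$\langle a,g\rangle:=\sum_xa(x)g(x),\qquad ka:=\sum_xa(x)k(\cdot,x),\qquad\|a\|_k^2:=\langle a,ka\rangle,\qquad\|a\|_1:=\sum_x|a(x)|,$$
and use the same notation for signed measures. A charge is *neutral* if $\langle a,1\rangle=0$. A *labelled set* is a finite set $S$ with a map $y:S\to Y$. A charge on $S$ is *admissible* if it is neutral and $ya\ge0$.

For universal $k$, the solution of (1) on $S$ is $f_S=ka_S+b_S$, where $a_S$ maximizes $2\langle a,y\rangle-\|a\|_k^2$ over the admissible charges. It is characterized by the conditions
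$$a_S\text{ is admissible},\qquad yf_S\ge1\text{ on }S,\qquad f_S=y\text{ on }\operatorname{supp}a_S . \tag{3}$$
The points of $\operatorname{supp}a_S$ are the *support vectors*. If only one label occurs we let $f_S$ be this constant, so that (3) still holds.

If both labels occur and no point carries both, then $w=2v/\|v\|^2$, where $v$ is the shortest vector joining the convex hulls of the two classes in the feature space. Hence $f_T$ depends continuously on such training sets $T$, also when points with the same label coincide.

A sample is a *leave-one-out error* if the MMC trained on the other samples misclassifies it. By exchangeability, $(n+1)\,\mathbb E\,\mathcal R_P(f_T)$ is the expected number of these errors among $n+1$ samples. The next lemma is a simple relative of the span bound of Vapnik & Chapelle (2000).

**Lemma 1** *Let $k$ be universal, $x\in S$, $S':=S\setminus\{x\}\ne\emptyset$ and $D:=1-y(x)f_{S'}(x)$. Then*
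$$\|a_S-a_{S'}\|_k^2\le|a_S(x)|\,D .$$
*If $D>0$, then $x$ is a support vector of $S$, and $D\le|a_S(x)|\,d_k(x,x')^2$ for every other support vector $x'$ of $S$ with the same label.*

**Proof** For $g:=f_S-f_{S'}$, neutrality gives $\|a_S-a_{S'}\|_k^2=\langle a_S-a_{S'},g\rangle$. By (3), the term at $x$ equals $|a_S(x)|D$ and all other terms are nonpositive.

If $a_S(x)=0$, then $f_{S'}=f_S$ and so $D\le0$. If $D>0$, we have $y(x)g(x)=D$ and $y(x)g(x')\le0$. Therefore
$$D^2\le\|a_S-a_{S'}\|_k^2\,d_k(x,x')^2\le|a_S(x)|\,D\,d_k(x,x')^2 .\qquad\blacksquare$$

## 3. Kernels

The coefficients $a_S(x)$ are unbounded, since points with different labels can be arbitrarily close. For some kernels they are nevertheless bounded in a weaker norm.

**Definition 2** *A kernel $k'$ is a* companion *of $k$ if $d_{k'}=d_k^2$.*

**Theorem 3** *Let $k$ be strictly positive definite with companion $k'$. Then for every finite set $V$, every neutral charge $a$ on $V$ and every $b\in\mathbb R$, the function $f:=ka+b$ satisfies*
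$$\|a\|_{k'}\le2\sum_{x\in V}|f(x)| .$$

**Proof** The linear map $(a,b)\mapsto f|_V$ is injective, since $\|a\|_k^2=\langle a,f\rangle$. Hence it is bijective, and it suffices to treat the case $f|_V=\mathbf 1_{\{z\}}$ with $z\in V$.

Put $\rho(x):=d_k(x,z)^2$ and
$$G(x,x'):=\langle\Phi(x)-\Phi(z),\Phi(x')-\Phi(z)\rangle=\tfrac12\big(\rho(x)+\rho(x')-d_k(x,x')^2\big).$$
The corresponding kernel for $k'$ is $G'(x,x')=\frac12\big(\rho(x)^2+\rho(x')^2-d_k(x,x')^4\big)$. Eliminating $d_k$ yields
$$G'(x,x')=2\big(\rho(x)+\rho(x')\big)G(x,x')-\rho(x)\rho(x')-2G(x,x')^2 .$$
We multiply this identity by $a(x)a(x')$ and sum. By neutrality, the left side becomes $\|a\|_{k'}^2$, and $(Ga)(x)=f(x)-f(z)=-1$ for $x\in V\setminus\{z\}$. Moreover $\rho(z)=0$, and $G^2$ is a kernel by Schur's product theorem. With $m:=\langle a,\rho\rangle$ we obtain
$$\|a\|_{k'}^2\le-4m-m^2\le4 .\qquad\blacksquare$$

Weighting an energy by the distance from a point is a classical device for elliptic equations. Theorem 3 can be viewed as a discrete counterpart of the weighted estimates of Mayboroda & Maz'ya (2009) for the biharmonic equation in arbitrary domains. The next result, in the spirit of the metric transforms of Schoenberg (1938), supplies companions.

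**Proposition 4** *Let $k(x,x')=\int e^{-s|x-x'|}\,\pi(ds)$ on $\mathbb R^d$, where $\pi$ is a probability measure on $(0,\infty)$. Then $k':=4k-2k^2$ is a companion of $k$, and both kernels induce every function in $C_c^\infty(\mathbb R^d)$.*

**Proof** With $r=|x-x'|$ we have
$$k'(x,x')=2\iint\big(e^{-sr}+e^{-tr}-e^{-(s+t)r}\big)\,\pi(ds)\,\pi(dt).$$
Let $p:=(d+1)/2$. The Fourier transform of $e^{-s|\cdot|}$ is $c_d\,s(s^2+|\xi|^2)^{-p}$. Hence that of the integrand is $c_d$ times
$$s\Big[(s^2+|\xi|^2)^{-p}-\big((s+t)^2+|\xi|^2\big)^{-p}\Big]+t\Big[(t^2+|\xi|^2)^{-p}-\big((s+t)^2+|\xi|^2\big)^{-p}\Big].$$
This is at least $pst^2((s+t)^2+|\xi|^2)^{-p-1}$. Thus $k'$ is a kernel, and the spectral densities of both $k$ and $k'$ are at least $c(1+|\xi|)^{-d-3}$.

A kernel with spectral density $\varrho>0$ induces every continuous $g\in L^2$ with $\int|\hat g|^2/\varrho<\infty$ (cf. Wendland, 2005, Thm. 10.12). This covers $C_c^\infty$. Finally, $d_{k'}^2=4-2k'=4(1-k)^2=d_k^4$. ■

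**Example 1** Proposition 4 applies to the Matérn kernels with $\nu\le1/2$, and to $\exp(-|x-x'|^\alpha)$ for $0<\alpha\le1$.

**Proof** For $\nu=1/2$ we have $\kappa(r)=e^{-r}$. For $\nu<1/2$ we have $\kappa(r)=c\int_1^\infty e^{-sr}(s^2-1)^{-\nu-1/2}ds$ (cf. Gradshteyn & Ryzhik, 2007, 8.432, and $K_\nu=K_{-\nu}$). The function $\exp(-r^\alpha)$ is completely monotone and vanishes at infinity, so Bernstein's theorem applies. ■

## 4. The maximal margin classifier with rough kernels

In the following bound the classes only have to be separated weakly, by a function that may vanish where they meet.

**Theorem 5** *Let $k$ be a universal kernel on a compact metric space $X$, and let $\Phi'$ be a feature map of a companion of $k$. Let $P$ be noise free, and suppose that $\varphi=\langle v,\Phi'(\cdot)\rangle+\beta$ satisfies $y\varphi(x)\ge0$ almost surely. Then for all $n\ge1$ and $\varepsilon>0$,*
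$$\mathbb E\,\mathcal R_P(f_T)\le P\big(y\varphi(x)<1\big)+\frac{2\,\mathcal N((X,d_k),\varepsilon)}{n+1}+8\varepsilon^2\|v\| .$$

**Proof** Let $S$ be the labelled set formed by $n+1$ samples, and let $V$ be its set of support vectors. Since $|f_S|=1$ on $V$, Theorem 3 gives
$$\sum_{x\in V}|a_S(x)|\,y(x)\varphi(x)=\langle a_S,\varphi\rangle\le2(n+1)\|v\| . \tag{4}$$
Almost surely all terms on the left are nonnegative.

Partition $X$ into $M:=\mathcal N((X,d_k),\varepsilon)$ cells of $d_k$-diameter at most $2\varepsilon$. At most $2M$ support vectors are the only support vector with their label in their cell.

A leave-one-out error occurs only once among the samples and has $D\ge1$ in Lemma 1. So it is a support vector, and unless it is one of these $2M$ points, it satisfies $|a_S(x)|\ge1/(4\varepsilon^2)$. By (4), at most $8\varepsilon^2(n+1)\|v\|$ points with such a coefficient have $y\varphi\ge1$. We add the number of samples with $y\varphi<1$ and take expectations. ■

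**Corollary 6** *Let $k$ be as in Proposition 4 and $d\ge1$. Then the MMC is consistent for every $P$ whose classes at most touch.*

**Proof** Given $\delta>0$, choose compact sets $K_{\pm1}\subset X_{\pm1}\setminus X_{\mp1}$ with $P_X(K_1\cup K_{-1})\ge1-\delta$. Choose nonnegative $\varphi_{\pm1}\in C_c^\infty$ that equal $1$ on $K_{\pm1}$ and vanish on $X_{\mp1}$. Theorem 5 applies to $\varphi:=\varphi_1-\varphi_{-1}$, and its first term is at most $\delta$. Now let $n\to\infty$, then $\varepsilon\to0$, and then $\delta\to0$. ■

## 5. The maximal margin classifier with smooth kernels

We now show that Corollary 6 fails for every Matérn kernel that is smoother than the Laplace kernel.

**Theorem 7** *Let $d\ge2$ and let $k$ be the Matérn kernel of order $\nu>1/2$. Then there is a distribution $P$, labelled by the sign of an affine function, such that $X_1\cap X_{-1}$ is a single point of probability zero and*
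$$\liminf_{n\to\infty}\mathbb E\,\mathcal R_P(f_T)>0 .$$

We first describe the idea. Two samples with opposite labels at a tiny distance force $f_T$ to be essentially a huge multiple of a derivative $u$ of the kernel. The zero line of $u$ is perpendicular to the pair, and it need not be the true class boundary. We place positive samples on an arc just on the wrong side of this line. The MMC then has to lift $u$ at each of them. For a suitable arc this is a quadrature problem, whose optimal solution needs a fixed proportion of the samples as nodes. Every node turns out to be a leave-one-out error.

We may assume that $0$ is an interior point of $X$. Since (2) does not depend on the dimension, we may also restrict to a plane, whose points we write as $x=(z,t)$. Let $s:=\nu+1$.

By (2), $k$ is continuously differentiable with bounded gradient and is smooth off the diagonal, and $\kappa'<0$ on $(0,\infty)$. The series expansion of $K_\nu$ shows that $\kappa''(r)$ tends to a negative number or to $-\infty$ as $r\downarrow0$. We fix $t_0,c_0\in(0,1)$ with $[-2t_0,2t_0]^2\subset X$ and $\kappa''\le-c_0$ on $(0,2t_0]$. Define
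$$u(x):=\frac{\partial}{\partial\tau}k\big(x,(0,\tau)\big)\Big|_{\tau=0}=-\kappa'(|x|)\frac t{|x|},\qquad G(x,x'):=\langle\Phi(x)-\Phi(0),\Phi(x')-\Phi(0)\rangle ,$$
where $u(0)=0$.

Let $I:=[t_0,2t_0]$ and $L:=\{0\}\times[-t_0,t_0]$. On $I\times\{0\}$ we have $u=0$ and $\partial_tu>0$. Hence there are $t_1\in(0,t_0)$ and $c_1>0$ with $\partial_tu\ge c_1$ on $Q:=I\times[-t_1,t_1]$. We use the labels
$$y:=\operatorname{sign}(z+t).$$
Thus $Q$ is positive, and the label on $L$ is the sign of $t$.

For a small fixed $\eta>0$, Lemma 8 below provides a graph $\Gamma=\{(z,\gamma(z)):z\in I\}\subset Q$ with
$$u+\eta\,G\mu=0\quad\text{on }\Gamma, \tag{5}$$
where $\mu$ is the uniform distribution on $I$ lifted to $\Gamma$. For finite $A\subset\Gamma$, let $q_A$ be the unique minimizer of
$$\|a\|_G^2+2\langle a,u\rangle=\|a-\eta\mu\|_G^2-\|\eta\mu\|_G^2 \tag{6}$$
over the nonnegative charges on $A$, and put $h_A:=u+Gq_A$. Among these charges, $q_A$ is characterized by $h_A\ge0$ on $A$ and $h_A=0$ on $\operatorname{supp}q_A$.

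**Proof of Theorem 7** Call a finite set $B\subset L\setminus\{0\}$ *$\tau$-tight* if it contains points of both labels within distance $\tau$ of $0$. Let $F_m(\tau)$ be the set of all $(A,x)\in\Gamma^m\times\Gamma$ such that $f_{A\cup B}(x)\le-1$ for every $\tau$-tight $B$.

These sets are closed, and they increase as $\tau\downarrow0$. By Lemma 10 their union contains all $(A,x)$ with $h_A(x)<0$. By Lemma 9 there are therefore $c>0$ and a sequence $t_0\ge\tau_m\downarrow0$ with $\mu^{m+1}(F_m(\tau_m))\ge c$ for all large $m$. Let
$$P_X:=\frac12\mu+\sum_{j\ge1}\frac1{4j(j+1)}\big(\delta_{(0,\tau_{j^2})}+\delta_{(0,-\tau_{j^2})}\big).$$
Then $X_1\cap X_{-1}=\{0\}$ and $P_X(\{0\})=0$.

Each class has mass at least $1/(4\lceil\sqrt n\rceil)$ on $L$ within distance $\tau_n$ of $0$. Hence, with probability tending to one, the samples on $L$ form a $\tau_n$-tight set and the number $m$ of the other samples lies in $[n/4,n]$. Given the samples on $L$, the others are i.i.d. according to $\mu$. Since $\tau_n\le\tau_m$ and $P_X(\Gamma)=1/2$, we obtain $\liminf\mathbb E\,\mathcal R_P(f_T)\ge c/2$. ■

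It remains to prove the three lemmas. We start with the arc.

**Lemma 8** *For all small $\eta>0$ there is a function $\gamma:I\to[-t_1,t_1]$ that satisfies (5) and belongs to the Hölder class $C^\beta$ for every $\beta<2\nu+1$.*

**Proof** For continuous $\gamma:I\to[-t_1,t_1]$, let $\mu_\gamma$ be the lifted measure. The functions $G\mu_\gamma$ are bounded in $C^1$, uniformly in $\gamma$, and $\|G\mu_\gamma-G\mu_{\tilde\gamma}\|_\infty\le C\|\gamma-\tilde\gamma\|_\infty$.

For small $\eta$ and each $z\in I$, the function $t\mapsto(u+\eta G\mu_\gamma)(z,t)$ therefore changes sign on $[-t_1,t_1]$ and has derivative at least $c_1/2$. Its zero defines a new continuous function of $z$. This map on functions has Lipschitz constant at most $2C\eta/c_1<1$, and its fixed point satisfies (5).

Since the first marginal of $\mu$ has a bounded density, the derivatives of order $j$ of $e^{-|\cdot|^2/4\lambda}*\mu$ are bounded by $C_j\lambda^{(1-j)/2}$. So the $C^\beta$-norm of this function is at most $C\lambda^{(1-\beta)/2}$ for $\lambda\le1$, and it is bounded for $\lambda\ge1$. By (2), $k\mu\in C^\beta$ for $\beta<2\nu+1$. Thus $u+\eta G\mu$ is $C^\beta$ near $Q$, and the implicit function theorem completes the proof. ■

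The next proof combines known ideas from numerical integration: positive quadrature on scattered nodes (Mhaskar et al., 2001), the optimal order of random nodes (Krieg & Sonnleitner, 2024), and lower bounds by bump functions (cf. Novak, 1988).

We use the Bramble–Hilbert lemma in the following form (Dupont & Scott, 1980, combined with the Sobolev embedding). If $R\subset\mathbb R^2$ is a rectangle of fixed shape and diameter $\ell$, then every $g\in H^s$ is uniformly within $C\ell^{s-1}|g|_{H^s(R)}$ on $R$ of a polynomial of degree less than $s$. Here $|\cdot|_{H^s(R)}$ is the Sobolev–Slobodeckij seminorm. Its squares, summed over non-overlapping rectangles, are at most $C\|g\|_{H^s}^2$.

**Lemma 9** *There is a $c>0$ such that $\mu^{m+1}\{(A,x):h_A(x)<0\}\ge c$ for all large $m$.*

**Proof** If $x\in A$ and $h_{A\setminus\{x\}}(x)\ge0$, then $q_{A\setminus\{x\}}$ satisfies the optimality conditions on $A$, and so $q_A(x)=0$. By exchangeability it thus suffices to prove
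$$\mathbb E\,|\operatorname{supp}q_A|\ge cm \tag{7}$$
for $m$ i.i.d. points $A$. We compare an upper and a lower bound for $\|q_A-\eta\mu\|_G$. Note that $\|a\|_G$ is comparable to the supremum of $\langle a,g-g(0)\rangle$ over the unit ball of $H^s$.

*Upper bound.* Since $\nu>1/2$, we can fix a noninteger $\beta\in(\nu+3/2,\,2\nu+1)$. Let $l:=\lceil s\beta\rceil$. We identify points of $\Gamma$ with their first coordinates, and call an interval $J\subset I$ *good* if each of its $K$ equal parts contains a point of $A$.

For a suitable $K=K(l)$, every good $J$ carries nonnegative weights on $A\cap J$ that integrate all polynomials of degree at most $l$ exactly with respect to $\mu|_J$. Otherwise, separation would give such a polynomial that has mean zero on $J$ and is positive on $A\cap J$. But by compactness, a nonzero polynomial of degree at most $l$ with mean zero is negative on a subinterval of length $c_l|J|$.

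The interval $I$ is good with probability tending to one. In this case we start from $I$ and bisect every interval both of whose halves are good. This yields a finite partition $\mathcal J$ into good intervals. A dyadic interval $J$ can belong to $\mathcal J$ only if one of its $2K$ equal parts is empty, which has probability at most $2Ke^{-cm|J|}$. Putting $\mathcal J:=\emptyset$ if $I$ is not good, we get
$$\mathbb E\sum_{J\in\mathcal J}|J|^{2\nu+2}\le C\sum_{j\ge0}2^{-j(2\nu+1)}e^{-cm2^{-j}}\le Cm^{-2\nu-1}. \tag{8}$$

Let $a$ be the sum of the quadrature rules of all $J\in\mathcal J$, and let $\|g\|_{H^s}\le1$. As $\gamma$ is Lipschitz, the arc over $J$ lies in a rectangle $R_J$ of fixed shape with base $J$. Let $p$ be the Bramble–Hilbert polynomial of $g$ on $R_J$. It is bounded by $C$ on $R_J$, so $|\nabla p|\le C/|J|$ on any fixed dilate of $R_J$.

The Taylor polynomial $\gamma_J$ of degree $\lfloor\beta\rfloor$ satisfies $|\gamma-\gamma_J|\le C|J|^\beta$ on $J$. Hence $p(z,\gamma_J(z))$ has degree at most $l$, and for $z\in J$,
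$$\big|g(z,\gamma(z))-p(z,\gamma_J(z))\big|\le C|J|^\nu\big(|g|_{H^s(R_J)}+|J|^{1/2}\big).$$
The rule on $J$ has total weight $\mu(J)$. By the Cauchy–Schwarz inequality,
$$|\langle a-\mu,g\rangle|\le C\sum_{J\in\mathcal J}|J|^{\nu+1}\big(|g|_{H^s(R_J)}+|J|^{1/2}\big)\le C\Big(\sum_{J\in\mathcal J}|J|^{2\nu+2}\Big)^{1/2}.$$
Since $a-\mu$ is neutral, (6), (8) and Markov's inequality show that for large $m$, with probability at least $1/2$,
$$\|q_A-\eta\mu\|_G\le\eta\|a-\mu\|_G\le Cm^{-\nu-1/2}. \tag{9}$$

*Lower bound.* Suppose that $q_A$ has at most $N\ge1$ atoms. Among $2N$ equal parts of $I$, there are $N$ whose interiors contain no atom. Over the midpoint of each of them we centre on $\Gamma$ a copy of a fixed nonnegative bump function of height one, scaled to radius $|I|/(4N)$.

Their sum $g$ vanishes at $0$ and on $\operatorname{supp}q_A$. Since $\gamma$ is Lipschitz, $\langle\mu,g\rangle\ge c$. Moreover $\|g\|_{H^s}^2\le CN^{2s-1}$. This is clear for integer exponents because the supports are disjoint, and it follows for the others by Hölder's inequality on the Fourier side. Hence
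$$\|q_A-\eta\mu\|_G\ge cN^{-\nu-1/2}.$$
On the event (9) this forces $N\ge cm$, which proves (7). ■

The last lemma identifies (6) as the limit of the MMC.

**Lemma 10** *If $\eta$ is small enough, the following holds. For all finite $A\subset\Gamma$ and $x\in\Gamma$ with $h_A(x)<0$, there is a $\tau>0$ such that $f_{A\cup B}(x)\le-1$ for every $\tau$-tight $B$.*

**Proof** Since $q_A$ is the projection of $\eta\mu$ onto a cone, $\|q_A\|_G\le\eta\|\mu\|_G\le2\eta$. Testing with a fixed smooth function that equals $1$ on $Q$ and vanishes at $0$ gives $\|q_A\|_1\le C\eta$, with $C$ independent of $A$ and $\eta$. We choose $\eta$ so small that $2C\eta\|\kappa'\|_\infty<c_0$.

Let $x^+=(0,t^+)$ and $x^-=(0,-t^-)$ be the points of $B$ with labels $1$ and $-1$ that are closest to $0$. Put $\delta:=t^++t^-$ and
$$\tilde u:=\big(k(\cdot,x^+)-k(\cdot,x^-)\big)/\delta .$$
Define $\tilde G$ like $G$, with $x^+$ in place of $0$. Let $\tilde q$ minimize $\|a\|_{\tilde G}^2+2\langle a,\tilde u-\tilde u(x^+)\rangle$ over the nonnegative charges on $A$, and set
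$$h:=\tilde u-\tilde u(x^+)+\tilde G\tilde q .$$
Then $h\ge0$ on $A$, and $h=0$ on $\operatorname{supp}\tilde q\cup\{x^+\}$.

As $\tau\to0$ we have $\tilde u\to u$ and $\tilde G\to G$ uniformly, and uniformly in $B$. Since $G$ is strictly positive definite on $A$, it follows that $\tilde q\to q_A$. Therefore $h(x)\to h_A(x)<0$ and $h(x^-)\to0$.

Extend $\kappa$ to an even function. On $L$ we have
$$\partial_t\tilde u(0,t)=\frac{\kappa'(t-t^+)-\kappa'(t+t^-)}\delta\ge c_0,\qquad|\partial_t\tilde G\tilde q|\le2\|\kappa'\|_\infty\|\tilde q\|_1 .$$
So $h$ is strictly increasing along $L$ for small $\tau$.

Up to an additive constant, $h=ka$, where the neutral charge $a$ equals $\tilde q$ on $A$, $\delta^{-1}-\|\tilde q\|_1$ at $x^+$, and $-\delta^{-1}$ at $x^-$. For small $\tau$ it is admissible. Consequently $1+2h/|h(x^-)|$ satisfies (3) on $A\cup B$, and hence equals $f_{A\cup B}$. Its value at $x$ tends to $-\infty$. ■

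Example 1, Corollary 6 and Theorem 7 together give the main result.

**Corollary 11** *Let $d\ge2$. The MMC with the Matérn kernel of order $\nu$ is consistent for all distributions whose classes at most touch if and only if $\nu\le1/2$.*

## 6. Overlapping supports

For a general noise free distribution, the two supports may share a set of positive probability. Corollary 6 does not extend to this case.

**Theorem 12** *Let $d\ge3$ and let $k$ be the Laplace kernel. Then there is a noise free $P$ with $\limsup_{n\to\infty}\mathbb E\,\mathcal R_P(f_T)=1$.*

By Theorem 3, a single close pair now has only a bounded effect. We therefore use many pairs, and we place a few negative points among the positive ones, so that large coefficients can cancel locally.

We may assume that $X$ is a ball in $\mathbb R^3$. At small scales the Laplace kernel behaves like $1-|x-x'|$. For a charge $a$ with Fourier transform $\hat a$, put
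$$Ua:=-\sum_xa(x)|\cdot-x|,\qquad\|a\|^2:=\pi^{-2}\int|\hat a(\xi)|^2|\xi|^{-4}d\xi .$$
Then $\|a\|^2=\langle a,Ua\rangle$ if $a$ is neutral, and $\|a\|=\infty$ otherwise. The Cauchy–Schwarz inequality gives
$$|\langle a,g\rangle|\le C\|a\|\,\|\Delta g\|_2,\qquad g\in C_c^\infty. \tag{10}$$
If each point of a finite set $A$ has distance at least $r$ from all other points of $A\cup\operatorname{supp}a$, then (10), applied to disjoint bumps of heights $a(x)$, yields
$$\sum_{x\in A}a(x)^2\le Cr^{-1}\|a\|^2 . \tag{11}$$
For a labelled set $S$, let $\alpha_S$ be the unique admissible maximizer of $W(a):=2\langle a,y\rangle-\|a\|^2$. We call $x$ *exposed* in $S$ if $\|\alpha_S-\alpha_{S\setminus\{x\}}\|^2>|\alpha_S(x)|$.

**Proof of Theorem 12** Let $\Omega_n$ be the set of all $(T,(x,y))$ such that $T$ has length $n$ and contains both labels, no point of $T$ carries both, and $yf_T(x)<0$. This set is open. Let $O_j$ consist of all $P$ that have Bayes risk less than $1/j$ and satisfy $P^{n+1}(\Omega_n)>1-1/j$ for some $n\ge j$.

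The Bayes risk is the infimum of $\frac12\int(1-yg(x))\,dP$ over continuous $g$ with $|g|\le1$. Hence $O_j$ is open in the compact metrizable space of all distributions with the weak topology. By Baire's theorem it suffices to show that $O_j$ is dense.

Uniform distributions on finitely many pairs $(z_1,y_1),\dots,(z_J,y_J)$, with distinct interior points $z_i$, are dense. Fix one, and fix a small $\theta>0$. Take $S=S_0\cup S_1$ from Lemma 13, and replace each $z_i$ by $z_i+\lambda S$ with the labels multiplied by $y_i$. Spread mass $1-\theta$ uniformly over the copies of $S_1$, and mass $\theta$ uniformly over those of $S_0$. For small $\theta$ and $\lambda$, this noise free distribution $P$ is close to the given one.

Draw $n+1:=\lceil\theta J|S_1|\rceil$ samples. The probability of missing some point of a copy of $S_0$ is at most $J|S_0|\exp(-\theta^2|S_1|/|S_0|)$. This tends to zero as the parameter $h$ of Lemma 13 does. The expected number of unrepeated samples in the copies of $S_1$ is at least $(1-2\theta)(n+1)$.

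If no point of a copy of $S_0$ is missed, all but $o(n)$ of these samples are exposed in the sampled part of their copy. For fixed $h$ there are only finitely many possible sampled sets. So by Lemma 14, for small $\lambda$, all these exposed samples are strictly misclassified when left out. Thus $P^{n+1}(\Omega_n)\ge1-2\theta-o(1)$. Choosing first $\theta$, then $h$ and then $\lambda$ small gives $P\in O_j$. ■

**Lemma 13** *For small $h>0$ there are labelled sets $S=S_0\cup S_1\subset\mathbb R^3$, with $S_0\cap S_1=\emptyset$, with $y=1$ on $S_1$ and with both labels in $S_0$, such that as $h\to0$:*

1. *$|S_0|\log|S_0|=o(|S_1|)$.*
2. *Uniformly for $S_0\subset S'\subset S$, all but $o(|S_1|)$ points of $S'\cap S_1$ are exposed in $S'$.*

**Proof** We write points as $(z,t)\in\mathbb R^2\times\mathbb R$ and put
$$N:=\lceil\log^2(1/h)\rceil,\qquad r:=h/N^4,\qquad\Lambda:=N/r,\qquad\omega:=h^{7/4}.$$

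*The pairs.* Let $z_j$ run through a regular square grid of $B=\lceil\omega^{-1/2}\rceil^2$ points in $[-3,-2]^2$, and label $(z_j,\pm\omega)$ by $\pm1$. Let $a_0$ be the maximizer of $W$ for this set, and let $Z$ be its support. By uniqueness, $a_0$ is odd in $t$, and so is $Ua_0$. Varying the charge of one pair shows that $Ua_0=y$ on $Z$.

Regarded as a charge on all the pairs, $y$ satisfies
$$\|y\|^2\le4B\omega+4\omega^2\sum_{i\ne j}|z_i-z_j|^{-1}\le C .$$
Hence $\|a_0\|_1=W(a_0)\ge(2B)^2/\|y\|^2\ge c\omega^{-2}$. Summing over the pairs gives
$$Ua_0(z,t)\ge c\,t\omega\|a_0\|_1\ge c\,t/\omega\qquad\text{for }z\in[0,2]^2,\ 0\le t\le1. \tag{12}$$

*The blocks.* A block consists of the points $0,r,\dots,(N+1)r$ and $h,2h,3h,4h$ on the first axis. Its points $r,\dots,Nr$ are called *inner*. Let $\ell_1,\dots,\ell_4$ be the Lagrange polynomials for the nodes $h,\dots,4h$. We put charge $\Lambda$ on each point $ir$, and charge $-\Lambda\sum_{i=0}^{N+1}\ell_j(ir)$ on $jh$. The latter has modulus comparable to $\Lambda N$, and the whole charge annihilates cubic polynomials.

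Translate the block by all points of $(10h\mathbb Z)^2\cap[0,1]^2$. This gives an $r$-separated set $R$ in the plane $t=0$, with $|R|$ comparable to $Nh^{-2}$, and a charge $q$ on $R$. We label $R$ by the sign of $q$.

By Taylor's formula, a block at distance $\rho$ contributes at most $C\Lambda Nh(1+\rho/h)^{-3}$ to $|Uq|$. Summing over the blocks gives $|Uq|\le CN^6$ on $R$. By (12) and oddness, we can move each $x\in R$ vertically by at most $CN^6\omega$ to a point $x^*$ with
$$Ua_0(x^*)=y(x)-Uq(x). \tag{13}$$
The moved points keep their labels. Let $S_1$ consist of the moved inner points, and let $S_0$ consist of $Z$ and the other moved points. Since $|S_0|\le Ch^{-2}$, the first assertion follows.

*A comparison charge.* Fix $S'$, and let $R'\subset R$ correspond to $S'\setminus Z$. In each block, distribute the charge of every missing point between its nearest remaining neighbours on the two sides, preserving its barycentre. The resulting change $e$ in one block satisfies $Ue=0$ at the remaining points of that block. For smooth $\psi$ on the axis of the block,
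$$|\langle e,\psi\rangle|\le C\Lambda N^3r^2\max|\psi''|=Ch\max|\psi''| ,$$
where the maximum is taken over $[0,(N+1)r]$.

We also add the charge $-\langle e,\ell_j\rangle=O(1/h)$ at $jh$, which changes no sign. Let $q'$ be the resulting charge on $R'$. It again annihilates cubic polynomials on each block.

The total change in a block has potential $O(1)$ at the remaining points of that block. It acts on $\psi$ as $\langle e,\psi-p\rangle$, where $p$ is the cubic interpolant of $\psi$ at $h,\dots,4h$. On $[0,4h]$ we have $|(\psi-p)''|\le Ch^2\max|\psi^{(4)}|$. So its potential on another block, at distance $\rho$, is at most $C(h/\rho)^3$. Consequently
$$|Uq'-Uq|\le C\quad\text{on }R'. \tag{14}$$

Let $q^*(x^*):=q'(x)$. Since vertical displacements change distances within $R$ only to second order, we have for $x\in R'$
$$|Uq^*(x^*)-Uq'(x)|\le C\Lambda N(N^6\omega)^2\sum_{x'\in R\setminus\{x\}}|x-x'|^{-1}\le N^Ch^{1/2}. \tag{15}$$
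Let $\chi$ be a fixed smooth cutoff that equals one near $[-3,-2]^2\times\{0\}$ and is supported within distance one of this square. On its support, the derivatives of $Uq^*$ up to order two are bounded by $C\|q'\|_1(h^4+N^6\omega)$. Hence
$$\|\Delta(\chi\,Uq^*)\|_2\le N^Ch^{-5/4}. \tag{16}$$

*Conclusion.* The charge $a:=a_0+q^*$ is admissible for $S'$. For $\delta:=\alpha_{S'}-a$, the inequality $W(\alpha_{S'})\ge W(a)$ reads
$$\|\delta\|^2\le2\langle\delta,y-Ua\rangle .$$
On $S'\setminus Z$ we have $|y-Ua|\le C$ by (13)–(15). On $Z$ we have $y-Ua=-\chi\,Uq^*$. Thus (10), (11) and (16) give
$$\|\delta\|\le C(|R|/r)^{1/2}+N^Ch^{-5/4}\le C(|R|/r)^{1/2}.$$
By (11) again, $\sum_{S'\setminus Z}\delta^2\le C|R|r^{-2}=C|R|\Lambda^2/N^2$. Since $a\ge\Lambda$ on $S'\cap S_1$, all but $C|R|/N^2=o(|S_1|)$ of these points satisfy $\alpha_{S'}(x)\ge\Lambda/2$. For such a point and small $h$, (11) yields
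$$\|\alpha_{S'}-\alpha_{S'\setminus\{x\}}\|^2\ge cr\,\alpha_{S'}(x)^2\ge cN\alpha_{S'}(x)>\alpha_{S'}(x).\qquad\blacksquare$$

**Lemma 14** *Let $z_1,\dots,z_J$ be distinct, let $S^1,\dots,S^J$ be labelled sets, and let $x$ be exposed in $S^i$. For all small $\lambda>0$, the MMC with the Laplace kernel, trained on the other points of $\bigcup_j(z_j+\lambda S^j)$, strictly misclassifies $z_i+\lambda x$.*

**Proof** Write the charge at $z_j+\lambda x'$ as $\lambda^{-1}a_j(x')$. Multiplied by $\lambda$, the dual objective of the MMC becomes $2\sum_j\langle a_j,y\rangle-E_\lambda(a)$, where
$$E_\lambda(a):=\pi^{-2}\int\Big|\sum_je^{-\mathrm i\langle z_j,\xi\rangle/\lambda}\hat a_j(\xi)\Big|^2\frac{d\xi}{(\lambda^2+|\xi|^2)^2}.$$
Restrict the integral to an annulus around the origin. By the Riemann–Lebesgue lemma, this quadratic form on a finite dimensional space converges to the positive definite form $\pi^{-2}\sum_j\int|\hat a_j|^2|\xi|^{-4}$ over the same annulus.

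Hence the maximizers stay bounded as $\lambda\to0$, and $a^\lambda\to a$ implies $\liminf E_\lambda(a^\lambda)\ge\sum_j\|a_j\|^2$. If all $a_j$ are neutral, then $|\hat a_j(\xi)|\le C\min(1,|\xi|)$ controls the integral outside the annuli, and so $E_\lambda(a)\to\sum_j\|a_j\|^2$.

It follows that the maximizers $a^\lambda$ converge to $(\alpha_{S^j})_j$. The same argument applies to the maximizers $\tilde a^\lambda$ obtained after deleting $x$. Since $x$ is exposed, $E_\lambda(a^\lambda-\tilde a^\lambda)>|a_i^\lambda(x)|$ for small $\lambda$. Lemma 1 now gives $D>1$. ■

## 7. Conclusions

Universality suffices for the consistency of the MMC if the classes have positive distance, but it does not suffice once they touch in a single point. What matters then is how strongly close samples with opposite labels affect the rest of the decision function. Theorem 3 bounds this effect whenever $d_k^2$ is a kernel metric. Within the Matérn family, in dimension at least two, this gives the exact range of consistency.

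Several cases are not settled here. Theorem 7 needs two dimensions and Theorem 12 needs three. The Gaussian RBF kernel is covered by neither argument: it has no companion, since $d_k^2$ violates the triangle inequality, and Lemma 9 depends on quadrature errors of polynomial order. We do not know whether it is consistent for all touching classes.
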